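# The range exponent of generalized fractional programs with semialgebraic objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid methods for minimizing a monotone function $G$ of $p$ affine ratios over a polytope check the feasibility of about $R^p$ linear programs at fixed accuracy, where $R$ is the logarithmic range of the ratios. This article determines which power of $R$ is needed. Let $G$ be a fixed positive, monotone, semialgebraic function satisfying the usual growth condition, with $\log G$ unbounded. There is an integer $\rho(G)$ such that $\Theta(R^{\rho(G)}+\log R)$ feasibility tests are necessary and sufficient for every sufficiently large constant approximation factor. For posynomials with nonnegative rational exponents this holds for every constant factor above 1, and $\rho(G)$ can be read from the Newton polytope.

We also treat algorithms that read the constraints. On families of floating-point instances whose tests take polynomial time, the worst-case exponent of $R$ in the running time is $\chi\rho(G)$, where $2^\chi$ is the optimal exponential base for circuit satisfiability. The same reduction shows that the minimum of a product of $p$ positive linear functions is W[P]-hard to approximate within $2^{N^{1-\eta}}$, for every $\eta\in(0,1)$, where $N$ is the ordinary input length.

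**MSC:** 90C32; 90C26; 90C60

**Keywords:** generalized fractional programming; multiplicative programming; approximation algorithm; Newton polytope; computational complexity

## 1 Introduction

Consider the problem

$$
(P):\quad \begin{cases}\min\ f(x)=G(r_1(x),\dots,r_p(x)),\qquad r_i(x)=\dfrac{c_i^\top x+c_{0i}}{d_i^\top x+d_{0i}},\\[2mm] \text{s.t. } x\in\Omega=\{x\in\mathbb R^n: Ax\le b,\ x\ge0\}.\end{cases}
$$

Here $\Omega$ is nonempty and compact, and all numerators and denominators are positive on it. Write $f_*$ for the optimal value. Three choices of $G$ have received most attention:

(a) *Multiplicative programs*, with $G(y)=y_1\cdots y_p$. Exact minimization is NP-hard already for two linear factors [1].

(b) *Sum-of-ratios programs*, with $G(y)=\sum_i y_i$ or a sum of powers.

(c) *Fractional polynomial programs*, with $G(y)=\sum_{\gamma\in\Gamma}\mu_\gamma y^\gamma$. We allow any finite nonempty $\Gamma\subset\mathbb Q^p_{\ge0}$ and positive rational $\mu_\gamma$, and call such a function a *posynomial*. This includes (a) and, for rational powers, (b).

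For $t>0$, let $S(t)=\{x\in\Omega:r(x)\le t\}$. Deciding whether $S(t)$ is empty is a linear feasibility problem.

**Definition 1** An *$\alpha$-approximation* for (P) is a vector $t$ with $S(t)\ne\emptyset$ and $G(t)\le\alpha f_*$.

For monotone $G$, every $x\in S(t)$ then has $f(x)\le\alpha f_*$. Conversely, such a point $x$ yields the $\alpha$-approximation $r(x)$.

Fully polynomial time approximation schemes for fixed $p$ were given by Depetrini and Locatelli [2] for sums and products of ratios. Wider classes of objectives were treated by Locatelli [3], Mittal and Schulz [4], and Goyal and Ravi [5]. Shen, Zhang and Wang [6] solve (P) by testing $S(t)$ on a geometric grid. If $l_i\le r_i\le u_i$ on $\Omega$, their bound for the factor $1+\varepsilon$ is of order $(R/\varepsilon)^p$ tests, where $R$ bounds $\log(u_i/l_i)$. Approximate Pareto sets have worst-case size of order $(R/\varepsilon)^{p-1}$ [7, 8]. This gives no lower bound for (P), which asks for only one solution.

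The number $R$ grows with the bit length of the data, so these schemes have the input length raised to a power close to $p$. For some objectives this is wasteful: bisection along one ray already approximates a sum of ratios within a factor close to $p$. We therefore ask: *for a given $G$, which power of $R$ is unavoidable?* We know of no earlier treatment of this question.

We answer it for every semialgebraic $G$ satisfying the assumptions of [6]. The answer is an integer $\rho(G)\in\{0,\dots,p-1\}$. The upper bounds below hold for all sufficiently large constant factors, and for all constant factors above 1 when $G$ is a posynomial. The lower bounds hold for every constant factor.

- If $\log G$ is unbounded, the optimal number of feasibility tests is $\Theta(R^{\rho(G)}+\log R)$ (Theorems 4 and 5).
- For a posynomial, $\rho(G)$ is the maximum, over the faces of the Newton polytope, of the number of variables occurring in the face minus its linear rank (Theorem 2).
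- On floating-point instances with polynomial time tests, reading the constraints lowers the worst-case exponent by exactly the factor by which exhaustive search can be improved for circuit satisfiability (Theorem 6).
- Multiplicative programs can be approximated in time $F(p)N^{O(1)}$ if and only if FPT = W[P] (Corollary 1).

The last statement contrasts with norm maximization over a polytope. That problem is W[1]-hard in the dimension, but becomes fixed-parameter tractable at any fixed accuracy [9].

Several of our tools come from elsewhere. Piecewise linear limits in logarithmic coordinates are standard in tropical geometry [10]. Bisection with increasing accuracy is used for restricted shortest paths in [11]. Our reduction uses the classical linearization of products with binary variables [12], and coefficients with geometrically spaced exponents as in [13].

Section 2 defines $\rho(G)$. Section 3 gives the algorithm and its complexity, and Section 4 proves the lower bounds. Examples are in Section 5, followed by a discussion and the conclusion.

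## 2 Logarithmic reformulation of the problem

Throughout, $G:(0,\infty)^p\to(0,\infty)$ is semialgebraic and satisfies the two conditions of [6]:

- $G(y)\le G(y')$ whenever $y\le y'$;
- $\delta^kG(y)\le G(\delta y)$ for all $y$ and all $\delta\in(0,1)$, where we take $k$ to be a positive integer.

Except in Corollary 1, $G$ is fixed and implied constants depend on it. Logarithms have base 2, and $\|\cdot\|$ is the maximum norm. Powers, logarithms and products of vectors are taken coordinatewise. The function $h(z)=\log G(2^z)$ is nondecreasing and satisfies

$$|h(z)-h(z')|\le k\|z-z'\|. \tag{2.1}$$

An instance comes with $\bar z\in\mathbb Z^p$ and an integer $R\ge2$ such that

$$\log r(x)\in Z:=\prod_{i=1}^p[\bar z_i-R,\bar z_i]\qquad\text{for all }x\in\Omega .$$

Such bounds can be computed by minimizing and maximizing each ratio.

A *test* has arguments $z\in\mathbb Q^p$ and a rational $\sigma>0$. It answers yes if $S(2^z)\ne\emptyset$, no if $S(2^{z+\sigma\mathbf 1})=\emptyset$, and arbitrarily otherwise. One linear feasibility check at a rational point between $2^z$ and $2^{z+\sigma\mathbf 1}$ implements it. An *exact test* decides whether $S(t)\neq\emptyset$ for a given real $t$.

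A finite set of rational linear forms partitions $\mathbb R^p$ into *cells*, according to the signs ($+$, $0$ or $-$) of the forms. Each cell is a relatively open rational convex cone.

**Theorem 1** *The limit $g(z)=\lim_{T\to\infty}h(Tz)/T$ exists, is nondecreasing, and satisfies (2.1). For a suitable finite set of rational linear forms, $g$ agrees with a rational linear function on the closure of each cell. Moreover, $|h-g|\le C_0$ on $\mathbb R^p$ for some integer $C_0\geq 1$.*

*Proof* The graph of $G$ is semialgebraic of dimension $p$. Hence $\sum_jP_j(y)G(y)^j=0$ for some nonzero polynomials $P_j$, where $j$ runs over a finite nonempty set. Let $M_j(z)$ be the maximum of $a^\top z$ over the exponent vectors $a$ of $P_j$.

The polynomials $Q_j(u)=2^{-M_j(z)}P_j(2^zu)$ have bounded degree. Their largest absolute coefficients lie between two positive constants independent of $z$. On the compact set of all tuples of polynomials with these bounds, the function
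$$(Q_j)\mapsto\max_{u\in[1,2]^p}\min_j|Q_j(u)|$$
is continuous and positive. So for every $z$ there is $y=2^zu$, with $u\in[1,2]^p$, such that $\log|P_j(y)|=M_j(z)+O(1)$ for all $j$.

The nonzero numbers $P_j(y)G(y)^j$ sum to zero. The two largest in absolute value, with indices $i\ne j$, therefore have bounded ratio. By (2.1),
$$h(z)=\frac{M_i(z)-M_j(z)}{j-i}+O(1).$$
Thus there are a finite set $\Gamma'\subset\mathbb Q^p$ and a constant $C$ such that the closed sets $\{z:|h(z)-\gamma^\top z|\le C\}$, $\gamma\in\Gamma'$, cover $\mathbb R^p$.

Take the forms $(\gamma-\gamma')^\top z$ for distinct $\gamma,\gamma'\in\Gamma'$. For a full-dimensional cell $K$, let $K'$ be the part of $K$ on which all forms exceed $2C$ in absolute value. It is nonempty and convex, and the closed sets above are disjoint on it. Hence one of them, with index $\gamma_K$, contains $K'$.

Fix $z_K\in K'$. Since $\overline K+z_K\subset K'$, (2.1) shows that $h(z)-\gamma_K^\top z$ is bounded on $\overline K$. These finitely many closed cones cover $\mathbb R^p$, and $g(z)=\gamma_K^\top z$ on each. Monotonicity and (2.1) pass to the limit. ∎

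For a cell $K$, let $g_K$ be the linear function on $\operatorname{span}K$ that agrees with $g$ on $K$. If $z\in K$ and $\Delta>0$ is small, then $z+\Delta e_i$ lies in a cell $K_i$ depending only on $K$ and $i$, and $K\subset\overline{K_i}$. So there is $\kappa_{K,i}\ge0$ such that

$$g(z+\Delta e_i)=g(z)+\kappa_{K,i}\Delta\qquad\text{whenever } z\in K,\ z+\Delta e_i\in K_i. \tag{2.2}$$

**Definition 2** Put $I_K=\{i:\kappa_{K,i}>0\}$ and
$$V_K=\{\zeta\in\operatorname{span}K:\ g_K(\zeta)=0,\ \ \zeta_i=0\text{ for }i\notin I_K\}.$$
The *range exponent* of $G$ is $\rho=\rho(G)=\max_K\dim V_K$.

Thus $\rho$ counts independent directions that keep $g$ constant and use only coordinates whose increase would raise $g$. Theorems 4 and 5 hold for any choice of the forms, so $\rho$ does not depend on that choice.

For a posynomial, a *face* is the set $\Phi\subseteq\Gamma$ of maximizers of $\gamma^\top z$ for some $z\in\mathbb R^p$. Its support $\operatorname{supp}\Phi$ consists of the indices $i$ with $\gamma_i>0$ for some $\gamma\in\Phi$. Its rank is $\dim\operatorname{span}\Phi$.

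**Theorem 2** *For a posynomial,*
$$\rho(G)=\max_{\Phi\text{ a face}}\bigl(|\operatorname{supp}\Phi|-\operatorname{rank}\Phi\bigr).$$

*Proof* Here $g(z)=\max_{\gamma\in\Gamma}\gamma^\top z$. Use the forms $(\gamma-\gamma')^\top z$ with distinct $\gamma,\gamma'\in\Gamma$. On a cell $K$ the maximizers form a fixed face $\Phi$, and $\kappa_{K,i}=\max_{\gamma\in\Phi}\gamma_i$. Hence $I_K=\operatorname{supp}\Phi$.

The cell lies in the subspace on which all $\gamma^\top z$, $\gamma\in\Phi$, are equal. The points with maximizer set $\Phi$ form a nonempty open subset of that subspace, so one of their cells spans it. Consequently
$$V_K\subseteq\{\zeta\in\mathbb R^{\operatorname{supp}\Phi}:\gamma^\top\zeta=0\text{ for all }\gamma\in\Phi\},$$
with equality for at least one cell belonging to $\Phi$. ∎

Both lower bounds use the following consequence of Definition 2.

**Lemma 1** *Let $\rho\ge1$. There are a set $I\subseteq\{1,\dots,p\}$, a vector $\nu\in\mathbb Z^p$, a number $\kappa>0$ and a matrix $B\in\mathbb Z^{p\times\rho}$, whose rows outside $I$ vanish, with the following properties.*

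*(i) If $W>0$, $\|Bs\|\le W$, $0\le\Delta\le W$ and $i\in I$, then*
$$g(W\nu+Bs)=Wg(\nu),\qquad g(W\nu+Bs+\Delta e_i)\ge Wg(\nu)+\kappa\Delta .$$

*(ii) For every nonzero $s\in\mathbb Z^\rho$, some entry of $Bs$ is at least 1.*

*Proof* Choose $K$ with $\dim V_K=\rho$. Put $I=I_K$ and $\kappa=\min_{i\in I}\kappa_{K,i}$, and let the columns of $B$ be an integer basis of $V_K$. Choose an integer vector $\nu\in K$, scaled so that each form that is nonzero at $\nu$ keeps its sign at all points within distance 2 of $\nu$.

Forms vanishing on $K$ vanish at $Bs$. So $W\nu+Bs\in K$, and $W\nu+Bs+\Delta e_i\in K_i$ for $\Delta>0$. Now (i) follows from $g_K(Bs)=0$ and (2.2).

If (ii) failed, then $-Bs\ge e_i$ for some $i\in I$. With $W=\|Bs\|$, part (i) would give
$$Wg(\nu)=g(W\nu-Bs)\ge g(W\nu+e_i)>Wg(\nu).\qquad∎$$

In particular $\rho\le p-1$. We write $\beta=\max_i\sum_j|B_{ij}|$.

## 3 The approximation algorithm

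### 3.1 The algorithm and its convergence

Call a finite set $\mathcal T\subset\mathbb Q^p$ a *$(v,\sigma)$-cover* if

- every $z\in Z$ with $h(z)\le v$ satisfies $z\le z'$ for some $z'\in\mathcal T$, and
- $h(z')\le v+3k\sigma$ for all $z'\in\mathcal T$.

The algorithm narrows an interval containing $\log f_*$ and tests one cover in each iteration. The covers are constructed in Lemma 2. We may assume that $\log\alpha$ is rational.

---

**Algorithm 1**

**Initialization** Set $z^*=\bar z$, $\mathrm{UB}=g(\bar z)+C_0$ and $\mathrm{LB}=g(\bar z)-C_0-kR$.

**Iteration steps**

**(k1)** If $\mathrm{UB}-\mathrm{LB}\le\log\alpha$, stop and return $t^*=2^{z^*}$, represented by $z^*$.

**(k2)** Set $v=(\mathrm{LB}+\mathrm{UB})/2$ and $\sigma=(\mathrm{UB}-\mathrm{LB})/(16k)$. Run the test $(z,\sigma)$ for every $z$ in a $(v,\sigma)$-cover.

**(k3)** If some $z$ receives the answer yes, set $z^*=z+\sigma\mathbf 1$ and $\mathrm{UB}=v+4k\sigma$. Otherwise set $\mathrm{LB}=v$. Go to (k1).

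---

**Theorem 3** *For $\alpha>1$, Algorithm 1 terminates with an $\alpha$-approximation.*

*Proof* We show that $S(2^{z^*})\ne\emptyset$ and
$$\mathrm{LB}\le\log f_*\le h(z^*)\le\mathrm{UB}$$
throughout. This holds initially by (2.1).

A positive answer at $z$ gives $S(2^{z+\sigma\mathbf 1})\ne\emptyset$, and $h(z+\sigma\mathbf 1)\le v+4k\sigma$. If $\log f_*\le v$, then some point of the cover dominates $\log r(x^*)$ for an optimal $x^*$, and its test must answer yes. So both updates preserve the assertion.

Each iteration multiplies $\mathrm{UB}-\mathrm{LB}$ by $3/4$ or $1/2$. At termination, $h(z^*)\le\log f_*+\log\alpha$. ∎

### 3.2 The complexity of the algorithm

**Lemma 2** *Let $v$ and $\sigma>0$ be rational. A $(v,\sigma)$-cover can be selected from a list of*

*(i) $O((1+R/\sigma)^\rho)$ candidates, if $\sigma\ge2C_0$;*

*(ii) $O(R^\rho\sigma^{-p}\log^p(2+1/\sigma))$ candidates, if $\sigma<2C_0$ and $G$ is a posynomial.*

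*Given its index, a candidate can be computed and accepted or rejected in time polynomial in the lengths of $\bar z,R,v,\sigma$.*

*Proof* (i) Put $v'=v+C_0$. For each cell $K$, the set
$$A_K=\{z\in\operatorname{span}K:\ g_K(z)=v',\ \ z_i=\bar z_i\text{ for }i\notin I_K\}$$
is empty or a translate of $V_K$. Parametrize it by $\dim V_K$ of the coordinates, and let these run through a grid whose mesh is a small constant times $\sigma$. This gives $O((1+R/\sigma)^\rho)$ points such that every point of $A_K\cap Z$ is within $\sigma$ of one of them.

The candidates are these points shifted by $\sigma\mathbf 1$, together with $\bar z$. Accept those with $g\le v'+2k\sigma$. They satisfy $h\le v+2C_0+2k\sigma\le v+3k\sigma$.

Let $z\in Z$ with $h(z)\le v$. Choose $z'$ with the largest coordinate sum subject to $z\le z'\le\bar z$ and $g(z')\le v'$. If $z'=\bar z$, it is an accepted candidate. Otherwise $g(z')=v'$ by continuity. Let $K$ be the cell of $z'$. By (2.2) and maximality, $z'_i=\bar z_i$ for $i\notin I_K$. Hence $z'\in A_K\cap Z$, and some candidate lies between $z'$ and $z'+2\sigma\mathbf 1$. It is accepted and dominates $z$.

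(ii) Let $z\in Z$ with $h(z)\le v$. Round $z$ up to the grid $\bar z-\sigma\mathbb Z^p_{\geq 0}$, so that now $h\le v+k\sigma$. Call a term $\mu_\gamma2^{\gamma^\top z}$ *large* if it is at least $2^vk\sigma/(2|\Gamma|)$.

As long as some coordinate has $z_i<\bar z_i$ and occurs in no large term, increase it by $\sigma$. A term changed in this process was not large just before its last change. The final point $z'$ therefore satisfies
$$G(2^{z'})\le2^{v+k\sigma}(1+k\sigma/2)\le2^{v+2k\sigma}.$$

If no term is large, then $z'=\bar z$. Otherwise let $\Phi$ be the smallest face containing the exponents of the large terms, and let $\bar\gamma$ be their mean. We have $z'_i=\bar z_i$ outside $\operatorname{supp}\Phi$. Put $D=\log(2+1/\sigma)$. Then
$$\gamma^\top z'\le v+O(1)\quad(\gamma\in\Gamma),\qquad \bar\gamma^\top z'\ge v-O(D).$$
The point $\bar\gamma$ is in the relative interior of $\operatorname{conv}\Phi$, so it is a convex combination of all members of $\Phi$ with positive weights. Only finitely many such combinations are needed. Hence
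$$|\gamma^\top z'-v|=O(D)\qquad(\gamma\in\Phi). \tag{3.1}$$

Choose a nonsingular minor of order $\operatorname{rank}\Phi$ in the matrix with rows $\gamma\in\Phi$. By Theorem 2, at most $\rho$ coordinates of $\operatorname{supp}\Phi$ lie outside the minor. Each has $O(R/\sigma)$ grid values. Once these are fixed, (3.1) leaves $O(D/\sigma)$ values for each coordinate of the minor.

Take these points, over all faces, together with $\bar z$, as candidates. Evaluate $h$ with error at most $k\sigma/2$, and accept when the computed value is at most $v+5k\sigma/2$. Then $z'$ is accepted, and every accepted point has $h\le v+3k\sigma$. ∎

Put $\alpha_0=2^{32kC_0}$.

**Theorem 4** *(i) For $\alpha\ge\alpha_0$, Algorithm 1 uses*
$$O\!\left(\Bigl(2+\frac R{\log\alpha}\Bigr)^{\rho}+\log\Bigl(2+\frac R{\log\alpha}\Bigr)\right)$$
*tests.*

*(ii) If $G$ is a posynomial and $\alpha=1+\varepsilon$ with $0<\varepsilon\le1$, it uses*
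$$O\bigl(\log R+R^\rho\varepsilon^{-p}\log^p(2/\varepsilon)\bigr)$$
*tests.*

*Proof* The values of $\sigma$ start at $O(R)$, shrink by a factor of at least $4/3$ in each iteration, and stay above $(\log\alpha)/(16k)$. In case (i) they all exceed $2C_0$. Sum the bounds of Lemma 2 over these values. The bounds from Lemma 2(i) are dominated by a geometric series when $\rho\ge1$, and contribute $O(1)$ per iteration when $\rho=0$. Those from Lemma 2(ii) are always dominated by a geometric series. ∎

**Remark 1** The proofs do not use that $\Omega$ is a polytope or that the $r_i$ are affine ratios. Algorithm 1 applies to positive continuous functions on any compact set for which tests are available.

## 4 Lower bounds

### 4.1 The number of feasibility tests

**Theorem 5** *Suppose that $\log G$ is unbounded. There is $C>0$ such that the following holds for all $\alpha\ge2$ and $R\ge C\log\alpha$. Let an algorithm know only $G,\bar z,R$, use exact tests, and find an $\alpha$-approximation with probability at least $2/3$. Then in the worst case it makes at least*
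$$\frac1C\left(\Bigl(\frac R{\log\alpha}\Bigr)^\rho+\log\frac R{\log\alpha}\right)$$
*tests. This holds even when $r_i(x)=x_i$ for all $i$.*

*Proof* Since $g\not\equiv0$ and $\|z\|g(-\mathbf 1)\le g(z)\le\|z\|g(\mathbf 1)$, we have $g(\mathbf 1)>0$ or $g(-\mathbf 1)<0$. Consider the one-point sets $\{2^{a\mathbf 1}\}$ with $a\in[0,R]$ or $a\in[-R,0]$, respectively. They include on the order of $R/\log\alpha$ instances whose optimal values differ pairwise by factors above $\alpha$. No output is correct for two of them. Counting the leaves of a binary decision tree, for each choice of the random bits, gives the logarithmic bound.

Now let $\rho\ge1$. Put $W=\lfloor R/3\rfloor$ and $\bar z=W\nu+2W\mathbf 1$. Let $\Delta$ be the least integer with
$$\kappa\Delta>\log\alpha+2C_0+k\log(p+1).$$
For large $C$ we have $\Delta\le W$. The set $\Sigma=\{s\in\Delta\mathbb Z^\rho:\|Bs\|\le W\}$ has at least $(W/(\beta\Delta))^\rho$ elements. Define $y^s=2^{W\nu+Bs}$ and
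$$Y=\bigl(\operatorname{conv}\{y^s:s\in\Sigma\}+\mathbb R^p_{\ge0}\bigr)\cap\{y\le2^{\bar z}\}.$$
Let $\Omega_*$ be the part of $Y$ satisfying all the inequalities
$$\sum_{i\in I}y_i/y^s_i\ge2^\Delta\qquad(s\in\Sigma). \tag{4.1}$$
Let $\Omega_s$ be obtained by omitting the inequality with index $s$. All these polytopes contain $2^{\bar z}$, and their logarithmic images lie in $Z$.

By Lemma 1(ii), $B(s-s')$ has an entry at least $\Delta$ for distinct $s,s'\in\Sigma$. So $y^s\in\Omega_s$, and on $\Omega_s$ we have $\log f_*\le Wg(\nu)+C_0$.

Let $y\in\Omega_*$. Carathéodory's theorem gives $s$ with $y\ge y^s/(p+1)$. By (4.1), $y_i\ge2^\Delta y_i^s/(p+1)$ for some $i\in I$. Lemma 1(i) yields
$$h(\log y)\ge Wg(\nu)+\kappa\Delta-k\log(p+1)-C_0>Wg(\nu)+C_0+\log\alpha .$$
Thus no output is correct for both $\Omega_*$ and $\Omega_s$.

For each of these polytopes, $S(t)\ne\emptyset$ holds exactly when $\min(t,2^{\bar z})$ belongs to it. The sets $\Omega_s\setminus\Omega_*$ are pairwise disjoint, so one test distinguishes at most one $\Omega_s$ from $\Omega_*$. Using the same random bits on all instances, the run on $\Omega_*$ must distinguish each $\Omega_s$ with probability at least $1/3$. Its expected number of tests is therefore at least $|\Sigma|/3$. ∎

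### 4.2 Encoding a circuit in the range

Theorem 5 says nothing about algorithms that inspect $A$ and $b$. To treat them, we encode a Boolean circuit with $q$ inputs in a small linear system whose range is about $2^{q/\rho}$. Assume $\rho\geq1$, and fix an integer $\Lambda$ with
$$\kappa(\Lambda-3)\ge5k+2C_0+2 .$$

Let $\varphi$ be a circuit of binary AND and OR gates on the $2q$ literals. Every circuit can be put in this form with a linear increase in size. Let $|\varphi|$ count the literals and gates.

Choose an integer $\ell\ge1$, and add unused inputs so that $q=\rho\ell J$ for an integer $J\geq 1$. Divide the inputs into $J$ blocks. Identify the assignments to one block with the *digits*
$$a\in\mathcal D=\{0,\dots,2^\ell-1\}^\rho .$$
For an integer $\omega\ge|\varphi|$, put
$$\omega_j=\omega(\Lambda\beta2^\ell)^{J-j}\quad(0\le j\le J),\qquad W=\omega_0,\qquad E_{j,a}=\Lambda\omega_jBa .$$
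Then
$$\|E_{j,a}\|\le\omega_{j-1}-\omega_j,\qquad|\mathcal D|\le2^\omega,\qquad J\le\omega. \tag{4.2}$$

All variables are nonnegative. They are $x_i$, $\lambda_{j,a}$ and $w_{j,a,i}$ for $i\in I$, $1\le j\le J$, $a\in\mathcal D$, and one variable $\xi$ for each literal and gate. Abbreviate $X_{0,i}=x_i$ and $X_{j,i}=\sum_aw_{j,a,i}$. The first constraints are
$$2^{-\omega_j}\lambda_{j,a}\le w_{j,a,i}\le2^{\omega_j}\lambda_{j,a},\qquad 2^{(E_{j,a})_i}w_{j,a,i}\le X_{j-1,i}. \tag{4.3}$$
The circuit contributes
$$\begin{aligned}&\xi\le\textstyle\sum_{a\text{ makes the literal true}}\lambda_{j,a}&&\text{for a literal of block }j,\\ &\xi\le\xi',\quad \xi\le\xi''&&\text{for an AND gate},\\ &\xi\le\xi'+\xi''&&\text{for an OR gate},\end{aligned}\tag{4.4}$$
where $\xi',\xi''$ belong to the inputs of the gate. Finally, require
$$\textstyle\sum_a\lambda_{j,a}\ge1\quad(1\le j\le J),\qquad\xi_{\rm out}\ge1, \tag{4.5}$$
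together with the bounds $\lambda\le1$, $\xi\le1$ and $x_i\le2^W$.

Put $x_i=1$ for $i\notin I$, and take $r_i=2^{W\nu_i}x_i$. All denominators equal 1.

In *floating-point form*, a coefficient $a2^e$ is stored as the pair of binary integers $(a,e)$. For fixed $\ell$, the instance above has floating-point length polynomial in $|\varphi|$ and $\log\omega$.

**Lemma 3** *This is an instance of (P) with $\bar z=W\nu+W\mathbf 1$ and*
$$R=3W=3\omega\,2^{(q/\rho)(1+\log(\Lambda\beta)/\ell)}. \tag{4.6}$$
*With $\tau=Wg(\nu)$, the following hold.*

*(i) If $\varphi$ is satisfiable, then $g(\log r)=\tau$ at some feasible point.*

*(ii) Otherwise $g(\log r)\ge\tau+(2k+2C_0+2)\omega$ at every feasible point.*

*(iii) Tests can be answered in time polynomial in the floating-point length of the instance and the length of their arguments.*

*Proof* By (4.2), the point with $\lambda=\xi=1$, $w_{j,a,i}=2^{\omega_j}$ and $x_i=2^W$ for $i\in I$ is feasible. All variables are bounded.

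At any feasible point, let $a_j$ maximize $\lambda_{j,a}$. Then $\lambda_{j,a_j}\ge1/|\mathcal D|\ge2^{-\omega_j}$, so
$$w_{j,a_j,i}\ge2^{-2\omega_j},\qquad\log X_{j-1,i}\ge(E_{j,a_j})_i-2\omega_j. \tag{4.7}$$
For $j=1$ this gives $\log x_i\ge-2W$, which proves the assertion about the range.

(i) Let $a_1,\dots,a_J$ be the digits of a satisfying assignment, and put $s_j=\Lambda\sum_{l>j}\omega_la_l$. By (4.2), $\|Bs_j\|\le\omega_j$. Set
$$\lambda_{j,a_j}=1,\qquad w_{j,a_j,i}=2^{(Bs_j)_i},\qquad x_i=2^{(Bs_0)_i}.$$
Let the other $\lambda$ and $w$ vanish, and give each $\xi$ its truth value. This point is feasible and has $\log r=W\nu+Bs_0$. Apply Lemma 1(i).

(ii) Fix a feasible point, with maximizing digits $a_j$ as above. Call block $j$ *clean* if $\lambda_{j,a}\le2^{-4\omega_j}$ for every $a\ne a_j$.

Suppose that all blocks are clean. Each literal that is false under $(a_1,\dots,a_J)$ then has $\xi\le|\mathcal D|2^{-4\omega}\le2^{-3\omega}$. By induction along the circuit, each false gate has $\xi\le2^{|\varphi|}2^{-3\omega}<1$. The output is false, which contradicts (4.5). So there is a first block $j$ that is not clean.

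For $l<j$, the digits other than $a_l$ contribute at most $|\mathcal D|2^{-3\omega_l}\le2^{-2\omega_l}$ to $X_{l,i}$. By (4.7), $X_{l,i}\le2w_{l,a_l,i}$, and therefore
$$\log X_{l-1,i}\ge(E_{l,a_l})_i+\log X_{l,i}-1. \tag{4.8}$$

In block $j$, some digit $a\ne a_j$ has $w_{j,a,i}\ge2^{-5\omega_j}$ for all $i\in I$. Lemma 1(ii) gives $i_0\in I$ with $(B(a-a_j))_{i_0}\ge1$. Hence
$$\log X_{j-1,i_0}\ge(E_{j,a_j})_{i_0}+(\Lambda-5)\omega_j. \tag{4.9}$$

Put $s=\Lambda\sum_{l\le j}\omega_la_l$. Combining (4.7)–(4.9) with $j-1\le\omega_j$ gives
$$\log r\ge W\nu+Bs+(\Lambda-3)\omega_je_{i_0}-3\omega_j\mathbf 1 .$$
Here $\|Bs\|\le W$ and $0\le(\Lambda-3)\omega_j\le W$. By Lemma 1(i) and Theorem 1,
$$g(\log r)\ge\tau+\bigl(\kappa(\Lambda-3)-3k\bigr)\omega_j\ge\tau+(2k+2C_0+2)\omega .$$

(iii) Given $t$, put $X_{0,i}=2^{-W\nu_i}t_i$ for all $i$. For $j=1,\dots,J$ compute
$$\hat w_{j,a,i}=2^{-(E_{j,a})_i}X_{j-1,i},\qquad\lambda_{j,a}=2^{\omega_j}\min_{i\in I}\hat w_{j,a,i},\qquad w_{j,a,i}=\min\{\hat w_{j,a,i},2^{\omega_j}\lambda_{j,a}\}.$$
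Then give each $\xi$ the largest value allowed by (4.4). Let $\Psi(t)$ be the minimum of the left sides of (4.5) and of the numbers $X_{0,i}$, $i\notin I$.

The computed values satisfy (4.3) and (4.4). By induction they dominate every point of $S(t)$, so $S(t)\ne\emptyset$ implies $\Psi(t)\ge1$.

Conversely, suppose $\Psi(t)\ge1$. Truncate $\lambda$ and $\xi$ at 1, $w_{j,a,i}$ at $2^{\omega_j}$, and $x_i=X_{0,i}$, $i\in I$, at $2^W$. This preserves (4.4), (4.5) and the first part of (4.3). It also preserves the second part of (4.3): the new left side is at most $\min\{X_{j-1,i},2^{\omega_{j-1}}\}$ by (4.2), and the new right side is at least this number. Hence
$$S(t)\ne\emptyset\iff\Psi(t)\ge1 .$$

The function $\Psi$ is homogeneous of degree one. To answer the test $(z,\sigma)$, it therefore suffices to compute $\log\Psi(2^z)$ with error below $\sigma/2$ and compare it with $-\sigma/2$. In logarithms, each step is a shift, a minimum, or an operation $\log\sum2^{(\cdot)}$. All three are 1-Lipschitz in the maximum norm and can be approximated in polynomial time. Rounding errors at most add up over the steps, so polynomial precision suffices. ∎

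A $2^\omega$-approximation $t$ for this instance decides whether $\varphi$ is satisfiable. If it is, then $g(\log t)\le\tau+\omega+2C_0$. If it is not, then $g(\log t)\ge\tau+\omega+2C_0+2k+1$. It is enough to know each $\log t_i$ to within 1, which can be read from the output.

### 4.3 The running time

Let $\chi\in[0,1]$ be the infimum of all $\delta\geq0$ such that satisfiability of circuits $\varphi$ with $q$ inputs can be decided in time $2^{\delta q}|\varphi|^{O(1)}$. Algorithms in this subsection are deterministic. We assume nothing about the value of $\chi$; on the standing of exponential time hypotheses, see [14].

Write $N$ for the input length, including $\bar z$ and $R$. Call a family of floating-point instances *testable* if tests on its members can be answered in polynomial time.

**Theorem 6** *Fix $\alpha\ge\alpha_0$, or fix any $\alpha>1$ if $G$ is a posynomial.*

*(i) On every testable family, an $\alpha$-approximation can be found in time $R^\theta N^{O(1)}$ for every $\theta>\chi\rho$.*

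*(ii) If $\rho\ge1$, there is a testable family, with all denominators equal to 1, on which finding an $\alpha$-approximation is NP-hard. On this family it cannot be done in time $R^\theta N^{O(1)}$ for any $0\le\theta<\chi\rho$.*

*(iii) Let $1\le\theta<\chi\rho$. For ordinary rational data with at most $L$ bits per coefficient, no algorithm finds an $\alpha$-approximation in time $L^\theta(m+n)^{O(1)}$, where $A$ is $m\times n$. For sparsely encoded instances with coefficients in $\{0,\pm1,\pm2\}$, none does so in time $O(N^\theta)$.*

*Proof* (i) Algorithm 1 makes $O(\log R)$ iterations. Since $\alpha$ is fixed, the candidates of each iteration are indexed by $\rho\log R+O(1)$ bits. A circuit of size $N^{O(1)}$ computes a candidate, checks whether it is accepted, and runs its test. A satisfiability algorithm with exponent $\delta\in(\chi,\theta/\rho)$, applied repeatedly to fix the bits, carries out (k2) and (k3) in the stated time. If $\rho=0$, run Algorithm 1 directly.

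(ii) Take all instances of Lemma 3. They form a testable family. With $\ell$ fixed and $\omega=|\varphi|+\lceil\log\alpha\rceil$, the construction is a polynomial time reduction from circuit satisfiability. By (4.6), time $R^\theta N^{O(1)}$ would give
$$\chi\le\frac\theta\rho\Bigl(1+\frac{\log(\Lambda\beta)}\ell\Bigr)$$
for every $\ell$. Hence $\theta\ge\chi\rho$.

(iii) In ordinary binary, the same instances have $L=O(R)$ and $m+n=|\varphi|^{O(1)}$. They can be written in time $R|\varphi|^{O(1)}$. Alternatively, replace each multiplication by $2^e$ by a chain of $|e|$ equations $u'=2u$ or $2u'=u$, using a variable fixed to 1 for constants. This gives small coefficients and sparse length $R|\varphi|^{O(1)}$. Since $\theta\ge1$, the construction time is absorbed in both cases, and the argument of (ii) applies. ∎

For the next result $p$ is part of the input, and the data are in ordinary binary. We use two standard facts [15]. Deciding whether a circuit has a satisfying assignment of a given weight is W[P]-complete, with the weight as parameter. A problem with parameter $p$ lies in W[P] if it has certificates of $O(p\log N)$ bits that can be checked in polynomial time.

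**Corollary 1** *Fix $\varepsilon,\eta\in(0,1)$. Approximating the minimum of $x_1\cdots x_p$, over a polytope on which these coordinates are positive, within the factor $2^{N^{1-\eta}}$ is W[P]-hard with parameter $p$. Conversely, if FPT = W[P], then products of $p$ ratios have a $(1+\varepsilon)$-approximation algorithm with running time $F(p)N^{O(1)}$ for a computable $F$.*

*Proof* For the product, $h(z)=g(z)=\sum_iz_i$. We may take
$$\rho=\beta=p-1,\quad k=p,\quad\kappa=C_0=1,\quad\nu=0,\quad\Lambda=5p+7,$$
with $I=\{1,\dots,p\}$ and the columns $e_i-e_p$, $i<p$, for $B$.

Take a circuit with $n_0\geq2$ inputs and the target weight $p-1\geq1$. Put $\ell=\lceil\log(\Lambda\beta)\rceil$ and $J=\lceil(\log n_0)/\ell\rceil$. Let $\varphi$ read $p-1$ positions of $\ell J$ bits each, check that they are valid and distinct, and evaluate the given circuit on the corresponding assignment.

In Lemma 3, $|\mathcal D|$ now depends only on $p$, and $W\le\omega(2^\ell n_0)^2$. Hence $N\le\omega H$, where $H\ge|\varphi|$ is a computable function of $p$ times a fixed polynomial in the size of the given circuit. Choose $\omega=\lceil H^{1/\eta}\rceil$. Then $N^{1-\eta}\le\omega$, and the construction is a parameterized reduction.

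For the converse, use the geometric grid with ratio $1+\varepsilon/(2p)$. Its best feasible point is a $(1+\varepsilon)$-approximation. A grid point is specified by $O(p\log N)$ bits and checked by one linear program. So the existence of a feasible grid point with a given index prefix and objective bound is a problem in W[P]. Polynomially many such decisions find the best point. ∎

The reduction also marks two limits of the approximation schemes for fixed $p$.

**Corollary 2** *(i) Let $\rho\ge1$, and allow the compact set $\Omega$ to be described by linear and second-order cone constraints with ordinary binary data. For some $c>0$, it is NP-hard to approximate $\log f_*$ within additive error $2^{N^c}$, even when the $r_i$ are linear.*

*(ii) Suppose that the minimum of a product of two positive linear functions over a polytope can be approximated within a constant factor in strongly polynomial time. Then $\mathrm{NP}\subseteq\mathrm P^{\mathrm{PosSLP}}$.*

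Here PosSLP is the problem of deciding whether an integer given by an arithmetic straight-line program is positive. The languages decidable in polynomial time with unit-cost operations $+,-,\times,/$ and comparisons, using rational constants, are exactly those in $\mathrm P^{\mathrm{PosSLP}}$ [16].

*Proof* (i) Use Lemma 3 with $\ell=1$ and $\omega=2^{|\varphi|}$. Replace $r_i$ by a new variable $y_i$ with $2^{W\nu_i}x_i\le y_i\le2^{\bar z_i}$. Every constraint with a long coefficient now has the form $2^ea\le a'$, where $a,a'$ are nonnegative affine expressions with small coefficients.

For $e=\pm2^j$, this constraint is equivalent to the existence of $u\ge0$ with
$$u_0=2^{\pm1}a,\qquad u_l^2\le a\,u_{l+1}\quad(0\le l<j),\qquad u_j\le a'.$$
This is a homogeneous form of Khachiyan's repeated squaring example. For general $e$, chain these systems according to the binary expansion of $|e|$. The new variables are bounded, because $a$ and $a'$ are.

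The resulting instance has length $N\le|\varphi|^{1/c}$ for a constant $c>0$. By Lemma 3, $\log f_*$ is either at most $\tau+C_0$ or at least $\tau+C_0+4\omega$. Since $2^{N^c}\le\omega$, the approximation distinguishes these cases.

(ii) Use Lemma 3 for $G=y_1y_2$, with $\nu=0$, $\ell=1$ and $\omega=|\varphi|+\lceil\log\alpha\rceil$, where $\alpha$ is the factor. Repeated squaring produces all coefficients in polynomially many arithmetic operations. Run the algorithm and compare its objective value with $2^\omega$. This decides satisfiability in polynomially many operations. ∎

When $\rho=0$, in contrast to (i), Remark 1 shows that $O(\log R)$ tests suffice over such convex sets for the factor $\alpha_0$. For the product, (i) can also be derived from [1] by squaring both factors repeatedly.

## 5 Examples

**Example 1** For $G=y_1\cdots y_p$ there is one face, with support of size $p$ and rank 1. Hence $\rho=p-1$. For multiplicative programs, the bound of [6] is therefore within one factor $R$ of the optimum at fixed accuracy.

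**Example 2** A posynomial has $\rho=0$ exactly when every vertex of its Newton polytope lies on a coordinate axis. Indeed, any other vertex is a face of rank 1 with support of size at least 2. If all vertices lie on the axes, then each face spans the coordinate subspace of its support.

Thus sums of powers have $\rho=0$. The polynomial $y_1^3+y_1y_2+y_2^3$ has $\rho=1$, and adding the constant 1 lowers its exponent to 0.

**Example 3** The elementary symmetric polynomial of degree $j$ has $\rho=j-1$ for all $p\ge j\geq1$. A vertex gives the value $j-1$. Any other face has $a\le j-1$ coordinates fixed at 1 and $c\ge2$ varying coordinates. Its support has size $a+c$ and its rank is $c$. In particular, $\sum_{i<j}y_iy_j$ needs $\Theta(R)$ tests for every fixed $p\geq2$ and fixed accuracy.

**Example 4** Let $G=\sum y_iy_j$, summed over the edges of a graph with at least one edge. A matching $a_1b_1,\dots,a_cb_c$ is *ordered* [17] if the $a_l$ are pairwise nonadjacent and $a_l$ is adjacent to $b_{l'}$ only when $l\le l'$. Then $\rho$ is the largest size of an ordered matching.

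To see this, note that after adding a constant to $z$, a face consists of the edges with $z_i+z_j=0$, while all other edges have $z_i+z_j<0$. By the rank formula for incidence matrices, its value in Theorem 2 is its number of bipartite components.

Choose an edge $a_lb_l$ with $z_{a_l}\ge0$ in each component, and sort these edges by increasing $z_{a_l}$. Edges between different components have negative sums, so this matching is ordered. Conversely, an ordered matching is itself a face: take $z_{a_l}=l$, $z_{b_l}=-l$, and $z_i=-c-1$ elsewhere.

**Example 5** The function $G=1+\min\{1,y_1y_2\}$ has $g\equiv0$ and $\rho=0$, and the factor 2 needs no test. The factor $3/2$, however, needs on the order of $R$ tests. Take the instances of Theorem 5 for $y_1y_2$ and $\alpha=4$, and rescale them so that the two cases have $\min y_1y_2\le1/4$ and $\min y_1y_2\ge1$. The optimal values of $G$ are then at most $5/4$ and equal to 2. So for general semialgebraic $G$, the restriction to large factors in Theorem 4(i) cannot be removed.

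## 6 Results and discussion

All lower bounds use constant denominators, while the algorithm allows arbitrary positive ones. Passing from linear functions to ratios therefore leaves the range exponent unchanged.

We have not optimized the dependence on $\varepsilon$. For ordinary binary input, Theorem 6(iii) gives only a lower bound, since the linear programs themselves then cost a power of $L$. The exact running-time exponent $\chi\rho$ is proved for testable floating-point families.

## 7 Conclusion

For a fixed semialgebraic objective satisfying the conditions of [6], with $\log G$ unbounded, one integer $\rho(G)$ governs how the cost of approximating (P) grows with the range of the ratios. The optimal number of feasibility tests is $\Theta(R^{\rho(G)}+\log R)$ for large constant factors, and for all constant factors above 1 in the posynomial case. For multiplicative programs the exponent is $p-1$, and no approximation algorithm can make the degree of its running time independent of $p$ unless FPT = W[P].
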